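\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title{Sharp local bounds for high-order multilevel optimization under an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local convergence of adaptive regularization methods of order $q\geq2$, and of the multilevel extensions of Calandra, Gratton, Riccietti and Vasseur, on functions that have Lipschitz $q$-th derivatives and satisfy a local error bound. Order $q$ has been claimed in this setting. We prove that, for every $q\geq3$, the worst-case order per successful iteration is exactly $2q/(q+1)$ with one level, and $\sqrt{2q/(q+1)}$ if a second level remains available near the solution. This is so even when every step is the unique global minimizer of its model and no step is rejected. Both values are below the order $2$ of cubic regularization with exact steps, whose two-level version has worst-case order $4/3$. For one level and $C^{q+1}$ objectives, order $q$ is recovered if the regularization parameter keeps away from the pseudospectrum of a certain tensor. We then consider the cost of a step at distance $d$ from the solution set. If the model is minimized by adaptive cubic regularization, with weights bounded away from zero and the usual relative stopping criterion, the worst-case number of inner iterations is of order $d^{-(q-2)/2}$ for Taylor models with $q\geq3$, and $\log(1/d)$ for lower level models with $q=2$. For even $q\geq4$, a polynomial lower bound holds for every descent solver whose steps do not increase its second-order Taylor model. All our examples depend on the parameters of the method.
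\end{abstract}

\section{Introduction}
We determine the worst-case local behaviour of the high-order multilevel methods of Calandra, Gratton, Riccietti and Vasseur \cite{CGRV} at minimizers that need not be isolated. We consider the order of convergence, and also the work needed to compute a step, which is what these methods were designed to reduce.

The adaptive regularization method of order $q$ (AR$q$) obtains its step $s$ from the Taylor polynomial of degree $q$, augmented by a multiple of $\|s\|^{q+1}$. It brings the gradient norm below $\epsilon$ in $O(\epsilon^{-(q+1)/q})$ iterations \cite{Birgin}. The case $q=2$ is cubic regularization \cite{NP}, known as ARC in its adaptive form \cite{ARC}. Following the recursive trust-region scheme of \cite{RMTR}, the methods of \cite{CGRV} may replace the Taylor polynomial by a model in fewer variables.

At a nondegenerate minimizer, the successful iterations of AR$q$ converge with order $q$ \cite{DN,Welzel}. Welzel, Liu, Hauser and Cartis \cite{Welzel} also show that unsuccessful iterations may persist there. Non-isolated minimizers arise from symmetry or overparametrization. They are usually studied under an error bound, which for $C^2$ functions is locally equivalent to the Polyak--{\L}ojasiewicz inequality \cite{RB}. Under this inequality, Nesterov and Polyak \cite{NP} obtained order $4/3$ for cubic regularization. The same kind of argument gives the order
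\[
\nu:=\frac{2q}{q+1}
\]
for general $q$, see Qian and Pan \cite{QP}. For $q=2$ this estimate is pessimistic. Yue, Zhou and So \cite{YZS} proved quadratic convergence with exact steps, and Rebjock and Boumal \cite{RB} extended it to ARC with sufficiently accurate steps. Theorem~3 of \cite{CGRV} asserts that a similar improvement holds for every $q$, giving order $q$ with one or several levels.

\paragraph{Our contributions}
We show that the improvement from $\nu$ to $q$ is specific to the one-level method with $q=2$. Under the smoothness and error bound assumptions of \cite{CGRV}, and with globally minimized models, the exact worst-case orders per successful iteration are as follows (Theorems \ref{th_order} and \ref{th_slow}).
\begin{center}
\begin{tabular}{c|cc}
 & $q=2$ & $q\geq3$\\ \hline
one level & $2$ (known \cite{YZS}) & $2q/(q+1)$\\
two levels & $4/3$ & $\sqrt{2q/(q+1)}$
\end{tabular}
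\end{center}
The second row supposes that no absolute threshold switches the lower level off near the solution. In the worst case, therefore, every method with $q\geq3$ is locally slower than ARC. Our examples have at most four variables, are built for given parameters of the method, and involve no rejected step. They show that Lemma~2 and Theorem~3 of \cite{CGRV} do not hold as stated.\footnote{Statement numbers refer to the arXiv version of April 2019. In the proof of that lemma, nonnegative terms are discarded from the larger side of an inequality. Our examples do not concern the global results of \cite{CGRV}.}

Theorem \ref{th_spec} identifies the obstruction for one level and $C^{q+1}$ objectives. Order $q$ can be lost only if the regularization parameter approaches an approximate eigenvalue of the $(q+1)$-th derivative, restricted to the tangent space of the solution set. For $q=2$ this restriction vanishes.

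Theorems \ref{th_up} and \ref{th_low} concern the cost. Locally, ARC reaches accuracy $\epsilon$ by solving $O(\log\log(1/\epsilon))$ cubic subproblems. Suppose that the other methods minimize their models by ARC, up to the relative criterion of \cite{Birgin,CGRV}. The worst-case count is then of order $\log(1/\epsilon)$ for the two-level method with $q=2$, and of order $\epsilon^{-(q-2)/2}$ for AR$q$ with $q\geq3$. For even $q\geq4$, a polynomial lower bound remains valid for a class of inner solvers that includes all monotone trust-region and cubic regularization methods with exact Hessians.

We know of no earlier proof that $\nu$ is attained with exact steps, and of no earlier sharp local bounds for the two-level methods or for the cost of a step in this setting.

Section \ref{sec_method} recalls the methods. Section \ref{sec_order} establishes the guaranteed orders, and Section \ref{sec_slow} shows that they are attained. Section \ref{sec_spec} discusses when order $q$ is recovered, and Section \ref{sec_cost} deals with the step computation. We conclude in Section \ref{sec_concl}.

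\section{High-order multilevel methods}\label{sec_method}

\subsection{Models and step acceptance}
Let $q\geq2$, and write $T_qg(x,s)$ for the Taylor polynomial of degree $q$ of $s\mapsto g(x+s)$. We are given an objective $f:\R^n\to\R$, a lower level function $f^H:\R^{n_H}\to\R$, a prolongation $P\in\R^{n\times n_H}$ of full column rank, and the restriction $R=P^T$. The parameters of the method are
\[
0<\eta_1\leq\eta_2<1,\quad 0<\gamma_2\leq\gamma_1<1<\gamma_3,\quad \lambda_0\geq\lmin>0,\quad \theta>0,\quad \kappa_H\in(0,1).
\]
At the iterate $x=x_k$, one of two models is selected:
\begin{align*}
m(s)&=T_qf(x,s), & Q&=I &&\text{(Taylor model)},\\
m(s)&=T_qf(x,Ps)+f^H(Rx+s)-T_qf^H(Rx,s), & Q&=P &&\text{(lower level model)}.
\end{align*}
The second is the model of \cite{CGRV}, up to an additive constant. It may be selected only if
\begin{equation}\label{test}
\|R\nabla f(x)\|\geq\kappa_H\|\nabla f(x)\|.
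\end{equation}
With $\lambda=\lambda_k$, the regularized model is $M(s)=m(s)+\frac{\lambda}{q+1}\|s\|^{q+1}$. The step $s_k$ must be \emph{admissible}, that is,
\begin{equation}\label{adm}
M(s_k)<M(0)\quad\text{and}\quad\|\nabla M(s_k)\|\leq\theta\|s_k\|^q.
\end{equation}
It is \emph{exact} if it minimizes $M$ globally. Exact steps are admissible for every $\theta$. Let
\[
\rho_k=\frac{f(x_k)-f(x_k+Qs_k)}{m(0)-m(s_k)}.
\]
If $\rho_k<\eta_1$, then $x_{k+1}=x_k$ and $\lambda_{k+1}=\gamma_3\lambda_k$. Otherwise the iteration is \emph{successful}, $x_{k+1}=x_k+Qs_k$ and $\lambda_{k+1}=\max\{\lmin,\gamma\lambda_k\}$. Here $\gamma=\gamma_2$ if $\rho_k\geq\eta_2$ (a \emph{very successful} iteration), and $\gamma=\gamma_1$ if not.

A \emph{run} is any sequence generated in this way. It stops only at a zero of the gradient. A \emph{one-level run} uses Taylor models only. In \cite{CGRV}, the test \eqref{test} is accompanied by a condition $\|R\nabla f(x)\|>\epsilon_H$. If $\epsilon_H>0$ is fixed, a run converging to a stationary point is eventually a one-level run. We therefore take $\epsilon_H=0$ when discussing two levels.

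Let $\hat x_j$ be the iterate reached after $j$ successful iterations. The \emph{order} of a run converging to $x^*$ is
\[
\liminf_{j\to\infty}\big|\log\|\hat x_j-x^*\|\big|^{1/j},
\]
with the value $+\infty$ if the run stops. Counting unsuccessful iterations could only lower it.

\subsection{Assumptions and basic estimates}
Let $\X=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}$ and $d(x)=\mathrm{dist}(x,\X)$. We work under the assumptions of \cite{CGRV}, the second of which comes from \cite{YZS}.

\begin{assumption}\label{as_lip}
The functions $f$ and $f^H$ are bounded below and of class $C^q$, and their $q$-th derivatives are globally Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{as_eb}
There are $\kappa_{EB},\varrho>0$ such that $d(x)\leq\kappa_{EB}\|\nabla f(x)\|$ whenever $d(x)\leq\varrho$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may depend on the functions and the parameters, but not on the iteration. We write $a\asymp b$ for $cb\leq a\leq Cb$.

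The following estimates are standard \cite{Birgin,CGRV}. Taylor's theorem gives $|m(s)-f(x+Qs)|\leq C\|s\|^{q+1}$, and \eqref{adm} gives $m(0)-m(s_k)\geq\lambda_k\|s_k\|^{q+1}/(q+1)$. Hence $|1-\rho_k|\leq C/\lambda_k$. It follows that $\lambda_k$ is bounded by a constant $\lmax$, and that the number of consecutive unsuccessful iterations is bounded. For $\lambda\leq\lmax$, Taylor's theorem also gives
\begin{equation}\label{err}
M(s)=f(x+Qs)+E(s),\qquad \|\nabla^iE(s)\|\leq C\|s\|^{q+1-i},\quad i=0,1,2.
\end{equation}
Consequently,
\begin{align}
\|Q^T\nabla f(x+Qs)\|&\leq C\|s\|^q &&\text{for every admissible step},\label{grad}\\
f(x_k)-f(x_{k+1})&\geq c\|s_k\|^{q+1} &&\text{at every successful iteration}.\label{dec}
\end{align}

We need two lemmas. The first is essentially contained in \cite{RB}, and the second adapts the step estimate of \cite{YZS}. Short proofs are given in the appendix.

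\begin{lemma}\label{lem_geo}
Let Assumptions \ref{as_lip} and \ref{as_eb} hold and let $x^*\in\X$. Put $H_*=\nabla^2f(x^*)$ and $K=\ker H_*$, and let $\Pi$ be the orthogonal projector onto $K$. Near $x^*$, the set $\X$ is a $C^1$ manifold whose tangent space at $x^*$ is $K$, and
\[
f(x)-f(x^*)\asymp d(x)^2\asymp\|\nabla f(x)\|^2,\qquad \|\Pi\nabla f(x)\|\leq C\|x-x^*\|\,\|\nabla f(x)\|.
\]
\end{lemma}

\begin{lemma}\label{lem_cubic}
Let $g+H\delta+\mu\|\delta\|\delta=0$ with $\mu\geq\lmin$. Suppose that $\bar H\succeq0$, $\|u\|\leq r$, $\|g-\bar Hu\|\leq Lr^2$ and $\|H-\bar H\|\leq Lr$. Then $\|\delta\|\leq Cr$, where $C$ depends only on $L/\lmin$.
\end{lemma}

\section{Guaranteed order of convergence}\label{sec_order}
Part (i) of the next theorem is known in substance \cite{QP}, as is the one-level statement in (iii) \cite{YZS}. With two levels, a step may leave the gradient large outside the range of $P$. The test \eqref{test} then forces a Taylor step.

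\begin{theorem}\label{th_order}
Let Assumptions \ref{as_lip} and \ref{as_eb} hold, and let an infinite run have an accumulation point $x^*\in\X$. Then the run converges to $x^*$. Moreover:
\begin{itemize}
\item[(i)] a one-level run satisfies $\|\hat x_{j+1}-x^*\|\leq C\|\hat x_j-x^*\|^\nu$ for large $j$, so its order is at least $\nu$;
\item[(ii)] every run has order at least $\sqrt\nu$;
\item[(iii)] if $q=2$ and the Taylor steps are exact, the order is at least $4/3$, and at least $2$ for a one-level run.
\end{itemize}
\end{theorem}

\begin{proof}
The numbers $\Delta_j=f(\hat x_j)-f(x^*)$ decrease to zero. Let $\hat s_j$ be the step that leads from $\hat x_j$ to $\hat x_{j+1}$. By \eqref{dec}, $\|\hat s_j\|\leq C\Delta_j^{1/(q+1)}$.

Call $\hat s_j$ \emph{complete} if it is a Taylor step or if \eqref{test} holds at $\hat x_{j+1}$. In both cases \eqref{grad} gives $\|\nabla f(\hat x_{j+1})\|\leq C\|\hat s_j\|^q$. Let $\mathcal U$ be a ball around $x^*$ on which Lemma \ref{lem_geo} applies. A complete step ending in $\mathcal U$ satisfies
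\begin{equation}\label{complete}
\Delta_{j+1}\leq C\|\hat s_j\|^{2q}\leq C\Delta_j^\nu.
\end{equation}
An incomplete step is followed by a Taylor step. So, for large $j$, we have $\Delta_{j+2}\leq C\Delta_j^\nu\leq\Delta_j/2$ as long as the iterates stay in $\mathcal U$. The steps from $\hat x_j$ up to and including a first exit from $\mathcal U$ would thus have total length at most $C\Delta_j^{1/(q+1)}$. If $\hat x_j$ is close enough to $x^*$, no exit is possible. Hence the run converges to $x^*$, and
\[
e_j:=\|\hat x_j-x^*\|\leq C\Delta_j^{1/(q+1)}.
\]
The inequality $\Delta_{j+2}\leq C\Delta_j^\nu$ now gives (ii).

In a one-level run all steps are complete. Then $e_{j+1}\leq C\|\hat s_j\|^\nu\leq C(e_j+e_{j+1})^\nu$, and (i) follows because $\nu>1$.

Finally, let $q=2$ and let $\hat s_j$ be an exact Taylor step. Let $\bar x$ be a point of $\X$ nearest to $\hat x_j$. Lemma \ref{lem_cubic}, with $\bar H=\nabla^2f(\bar x)$ and $u=\hat x_j-\bar x$, gives $\|\hat s_j\|\leq Cd(\hat x_j)$. Thus $\Delta_{j+1}\leq C\Delta_j^2$ by \eqref{complete}, which settles the one-level case. In general, group each incomplete step with the Taylor step that follows it. Up to a constant factor, such a pair raises $\Delta$ to a power of at least $2\geq(4/3)^2$, and each remaining step raises it to a power of at least $4/3$. This proves (iii).
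\end{proof}

\begin{remark}\label{rem_capture}
The confinement argument uses only that $f(x_k)\geq f(x^*)$ for all $k$ and that one iterate is close to $x^*$. If $x^*$ is a global minimizer, all runs started close enough to $x^*$ therefore remain in any prescribed neighbourhood of it. Note also that the way in which the lower level model is minimized plays no role. Theorem \ref{th_order} thus covers any number of levels, provided that the recursive calls return admissible steps.
\end{remark}

\section{Examples of slow local convergence}\label{sec_slow}
For $q=2$ and one level, order $2$ is attained on $f(y)=y^2$. We show that the other three values are attained as well.

\begin{theorem}\label{th_slow}
Let any parameters with $\lambda_0=\lmin$ be given. In each case below there are functions satisfying Assumptions \ref{as_lip} and \ref{as_eb}, with $f$ having bounded level sets, and an infinite run converging to a point $x^*\in\X$. In this run every step is the unique global minimizer of its regularized model, and every iteration is very successful.
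\begin{itemize}
\item[(i)] For $q\geq3$, $n=3$ and one level, $\|x_{k+1}-x^*\|/\|x_k-x^*\|^\nu\to1$.
\item[(ii)] For $q\geq3$, $n=4$ and $n_H=1$, the order is $\sqrt\nu$.
\item[(iii)] For $q=2$, $n=4$ and $n_H=3$, the order is $4/3$.
\end{itemize}
In (ii) and (iii), the lower level model is used whenever \eqref{test} holds.
\end{theorem}

Multiplying $f$, $f^H$ and $\lmin$ by a common positive factor changes neither the exact steps nor the ratios $\rho_k$. We thus assume $\lmin=q+1$, so that the regularization term is $\|s\|^{q+1}$.

The idea is to let the truncation error of the Taylor model cancel this term on a cone of steps. The model then has minimizers far along the solution set, and a small modification of $f$ selects one of them. Such a cancellation appears, for a univariate quartic, in \cite[Example 2.3]{Welzel}. Prescribing the iterates before the function follows the practice of \cite{CGT10}.

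\subsection{A model with many minimizers}
Write $z=(a,b,y)\in\R^3$. For $q\geq3$, let $q-3=2i+\iota$ with $\iota\in\{0,1\}$. Define
\[
\begin{array}{llll}
F(z)=c_q\,a^{q-3}(b^2+y^2)^2, & \phi(z)=y-a^i(b^2+y^2), & w(z)=c_q(A+a)^\iota & \text{if }q\geq3,\\[2pt]
F(z)=c_2\,a(b^2+y^2), & \phi(z)=y, & w(z)=1 & \text{if }q=2.
\end{array}
\]
The constant $A>0$ is fixed below, and $c_q>0$ is such that the maximum of $F$ on the unit sphere is $1$. By symmetry, this maximum is attained on a whole circle $v(\vartheta)=(a_0,\omega\cos\vartheta,\omega\sin\vartheta)$ with $\omega>0$. Therefore
\begin{equation}\label{cone}
W(s):=\|s\|^{q+1}-F(s)\geq0,\qquad W(t\,v(\vartheta))=0\quad\text{for all }t\geq0\text{ and all }\vartheta.
\end{equation}
For $r\in\R$, let $p_r=w(\phi-r)^2$.

\begin{lemma}\label{lem_model}
If $A$ is large enough, then $p_r(z+s)+W(s)\geq0$ for all $\|z\|\leq1$, $|r|\leq1$ and $s\in\R^3$. For $q\geq3$,
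\begin{equation}\label{ident}
T_qp_r(z,s)+\|s\|^{q+1}=p_r(z+s)+W(s).
\end{equation}
\end{lemma}

\begin{proof}
For $q\geq3$, the polynomial $p_r$ has degree $q+1$ and leading form $F$. This gives \eqref{ident}. The inequality is clear when $w$ is constant, so let $q\geq4$ be even. The polynomial $\tilde p=c_q\,a(\phi-r)^2\leq p_r$ also has leading form $F$, and it does not depend on $A$. Hence there is $A_0$, independent of $A$, $z$ and $r$, such that
\[
p_r(z+s)+W(s)\geq T_q\tilde p(z,s)+\|s\|^{q+1}\geq0\quad\text{for }\|s\|\geq A_0.
\]
If $A\geq A_0+2$, then $w(z+s)>0$ for the remaining $s$.
\end{proof}

To turn local formulas into global objectives, we fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and supported in the unit ball. We use the same letter in every dimension.

\begin{lemma}\label{lem_ext}
Let $\psi$ be smooth near $0\in\R^n$, with $\psi(0)=0$ and $\nabla\psi(0)\neq0$. There is a smooth $\Psi:\R^n\to\R$, equal to $\psi$ near $0$, with the following properties. The function $\Psi^2$ has bounded level sets and bounded derivatives of each order $\geq2$. The gradient of $\Psi$ vanishes at a single point, which is a nondegenerate local maximizer of $\Psi^2$.
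\end{lemma}

\begin{proof}
Let $e=\nabla\psi(0)/\|\nabla\psi(0)\|$ and $\Psi_0(z)=\sqrt2\,\|\nabla\psi(0)\|\big(\sqrt{1+\|z+e\|^2}-\sqrt2\big)$. This function has the listed properties, with critical point $-e$, and it agrees with $\psi$ to first order at $0$. Take $\Psi=\Psi_0+\chi(\cdot/r)(\psi-\Psi_0)$. The added term has gradient $O(r)$, so it creates no critical point when $r$ is small.
\end{proof}

For $f=\Psi^2$, the set $\X=\{\Psi=0\}$ is a compact regular level set. Near it, $d\leq C|\Psi|\leq C\|\nabla f\|$, so Assumption \ref{as_eb} holds.

\subsection{The one-level example}
The construction below is carried out for all $q\geq2$, since the case $q=2$ is needed later. Fix $B$ such that $w(0)B^2/(w(0)B^2+1)>\eta_2$. For a small $t_0>0$, define
\[
t_{k+1}=t_k^\nu,\qquad r_k=B\,t_k^{(q+1)/2},\qquad\text{so that}\quad r_{k+1}=B\,t_k^q.
\]
In the rest of this section, the symbol $o(\cdot)$ refers to $t_0\to0$, uniformly in $k$. We have $r_k=o(t_k)$, $r_{k+1}=o(r_k)$ and $\sum_{j>k}t_j=o(t_k)$.

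\paragraph{The iterates.}
Choose $z_0$ with $\phi(z_0)=r_0$ and $\|z_0\|\leq2r_0$. Suppose that $\phi(z_k)=r_k$ and $\|z_k\|\leq2r_0+\sum_{j<k}t_j$. Since $\nabla\phi(0)=(0,0,1)$,
\[
\phi\big(z_k+t_kv(\pm\pi/2)\big)=\pm\omega t_k+o(t_k).
\]
The intermediate value theorem provides $\vartheta_k$ such that
\begin{equation}\label{iter}
z_{k+1}:=z_k+t_kv(\vartheta_k)\quad\text{satisfies}\quad\phi(z_{k+1})=r_{k+1}.
\end{equation}
The sequence converges to a point $z^*$ with $\phi(z^*)=0$. Moreover $\|z_k-z^*\|/t_k$ is $1+o(1)$, and it tends to $1$ as $k\to\infty$. In particular, the balls $\mathcal B_k$ of centre $z_k$ and radius $t_k/4$ are pairwise disjoint and do not contain $z^*$.

\paragraph{The objective.}
Let $\Psi$ be given by Lemma \ref{lem_ext} for $\psi=\sqrt w\,\phi$. For small $t_0$, we have $\Psi=\psi$ on all the balls $\mathcal B_k$. Put
\[
\beta_k(z)=r_{k+1}\,\chi\big(4(z-z_k)/t_k\big),\qquad \tilde\Psi=\Psi-\sum_k\sqrt w\,\beta_k.
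\]
Since $\|\nabla^j\beta_k\|\leq Ct_k^{q-j}$, the function $\tilde\Psi$ is $C^1$ and $\|\nabla\tilde\Psi-\nabla\Psi\|=o(1)$. It therefore has no new critical point. Furthermore,
\[
\tilde\Psi^2=\Psi^2+\sum_kw\,(\beta_k^2-2\phi\beta_k).
\]
On $\mathcal B_k$ we have $\|\nabla^j\phi\|\leq Ct_k^{1-j}$ for $0\leq j\leq q+1$. By Leibniz's rule, the $j$-th derivative of the $k$-th term is $O(t_k^{q+1-j})$. The series thus converges in $C^q$. As the supports are disjoint, its partial sums have uniformly bounded derivatives of order $q+1$. Hence $\tilde\Psi^2$ has a Lipschitz $q$-th derivative.

It remains to break ties between minimizers. Let $\chi_k\geq0$ be smooth, equal to $1$ near $z_k$, and supported in a closed ball inside $\mathcal B_k$ on which $\tilde\Psi\neq0$. Define
\[
f_0(z)=\tilde\Psi(z)^2+\sum_k\varepsilon_k\chi_k(z)\|z-z_{k+1}\|^2.
\]
We take $\varepsilon_k>0$ so small that the $k$-th term has $C^{q+1}$ norm at most $t_k^{q+2}$, and that its gradient norm is pointwise at most $\frac12\|\nabla(\tilde\Psi^2)\|$. Then $f_0\geq0$ has a Lipschitz $q$-th derivative and bounded level sets, and $\|\nabla f_0\|\geq|\tilde\Psi|\,\|\nabla\tilde\Psi\|$. Its second-order critical points form the compact regular level set $\{\tilde\Psi=0\}$, which contains $z^*$. Assumption \ref{as_eb} follows as before. By construction,
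\begin{equation}\label{local}
f_0=p_{r_{k+1}}+\varepsilon_k\|\cdot-z_{k+1}\|^2\ \text{ near }z_k,\qquad f_0(z_k)=\big(w(0)B^2+o(1)\big)t_k^{q+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_slow}(i)]
Take $f=f_0$. By \eqref{ident} and \eqref{local}, the regularized Taylor model at $z_k$, with $\lambda=\lmin$, is
\begin{equation}\label{Mk}
M_k(s)=p_{r_{k+1}}(z_k+s)+W(s)+\varepsilon_k\|z_k+s-z_{k+1}\|^2.
\end{equation}
It vanishes at $s_k=z_{k+1}-z_k$ by \eqref{cone} and \eqref{iter}, and it is positive elsewhere by Lemma \ref{lem_model}. Thus $s_k$ is its unique global minimizer, and $m(s_k)=-t_k^{q+1}$. It follows that
\begin{equation}\label{ratio}
\rho_k=\frac{f_0(z_k)-f_0(z_{k+1})}{f_0(z_k)+t_k^{q+1}}=\frac{w(0)B^2}{w(0)B^2+1}+o(1)>\eta_2.
\end{equation}
By induction, the run started at $z_0$ has $x_k=z_k$ and $\lambda_k=\lmin$ for all $k$. The claim follows from $t_{k+1}=t_k^\nu$.
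\end{proof}

\subsection{The two-level examples}

\begin{proof}[Proof of Theorem \ref{th_slow}(ii)]
We add a variable $u$ on which the lower level acts. Let $g(U)=U^2+\chi(U/r)U^{q+1}$, with $r$ fixed and so small that $Ug'(U)\geq U^2$ for all $U$. Fix $\varkappa>0$ such that $\varkappa/\sqrt{\varkappa^2+w(0)^2}>\kappa_H$. Define
\[
U(z,u)=u+\varkappa\sum_k\tilde\beta_k(z,u),\qquad \tilde\beta_k(z,u)=r_{k+1}\,\chi\big(4(z-z_k,u)/t_k\big),
\]
and take
\[
f(z,u)=f_0(z)+g(U(z,u)),\qquad f^H(u)=u^2,\qquad Ps=(0,s).
\]
On the support of $\tilde\beta_k$ we have $|u|\leq t_k$. There, $g(U)-g(u)$ is a polynomial in $(u,\tilde\beta_k)$ whose monomials contain $\tilde\beta_k$ and have degree at least $2$. Its $j$-th derivative is therefore $O(t_k^{q+1-j})$, and Assumption \ref{as_lip} follows as above.

Since $q\geq3$, the map $(z,u)\mapsto(z,U)$ is a $C^2$ diffeomorphism whose Jacobian is within $o(1)$ of the identity. Such a map preserves second-order critical points, the error bound and the boundedness of level sets. The function $f_0(z)+g(U)$ of $(z,U)$ satisfies Assumption \ref{as_eb} and has bounded level sets, so the same is true of $f$.

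We claim that the iterates are
\[
x_{2k}=(z_k,-\varkappa r_k),\qquad x_{2k+1}=(z_k,-\varkappa r_{k+1}).
\]
Near both points, $U=u+\varkappa r_{k+1}$.

At $x_{2k}$ we have $U=U_k:=-\varkappa(r_k-r_{k+1})<0$. Moreover $|\partial_uf|=(2\varkappa+o(1))r_k$ and $\|\nabla_zf\|=(2w(0)+o(1))r_k$, so \eqref{test} holds. The regularized lower level model is
\[
f_0(z_k)+\big[(U_k+s)^2+(U_k+s)^{q+1}\big]+\big[|s|^{q+1}-s^{q+1}\big].
\]
Both brackets vanish at $s=-U_k$. For other $s$, the second is nonnegative, and the first is positive unless $q$ is even and $U_k+s\leq-1$. In that case the second equals $2|s|^{q+1}\geq|U_k+s|^{q+1}$, so their sum is again positive. The unique exact step thus leads to $x_{2k+1}$, with ratio $g(U_k)/(g(U_k)+|U_k|^{q+1})=1+o(1)$.

At $x_{2k+1}$ we have $\partial_uf=0$ and $\nabla f\neq0$, so \eqref{test} fails. The regularized Taylor model at $(s,s_u)$ is at least $M_k(s)+s_u^2$, with equality if $s_u=0$. Its unique minimizer is $(z_{k+1}-z_k,0)$, which leads to $x_{2k+2}$. Since $f(x_{2k+2})=o(t_k^{q+1})$, the ratio is as in \eqref{ratio}, up to $o(1)$.

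Both $x_{2k}$ and $x_{2k+1}$ lie at distance $(1+o(1))t_k$ from $x^*=(z^*,0)$. The order is therefore $\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_slow}(iii)]
Here the cancellation is supplied by the lower level function. Take
\[
f(z,u)=f_0(z)+u^2,\qquad f^H(z)=-F(z)+2\max\{\|z\|-1,0\}^3,\qquad Ps=(s,0).
\]
Both assumptions hold, since $F(z)\leq\|z\|^3$. At $(z_k,0)$ the test \eqref{test} is satisfied. As $f_0$ is quadratic near $z_k$, the regularized lower level model is $M_k(s)+2\max\{\|z_k+s\|-1,0\}^3$, with $M_k$ given by \eqref{Mk}. Its unique minimizer is $z_{k+1}-z_k$, and \eqref{ratio} applies. Hence $x_k=(z_k,0)$, and the order is $\nu=4/3$.
\end{proof}

\begin{remark}
The algorithm in \cite{CGRV} starts with $\lambda_0>\lmin$. Example (i) extends to this case by adding finitely many exact steps at the beginning. Start the method on $\Psi^2$ at a point very close to $0$ with $\phi\neq0$. While $\lambda_k>\lmin$, the model at the iterate $z$ is $p_0(z+s)+W(s)+\xi\|s\|^{q+1}$ with $\xi>0$. Let $d$ be the distance from $z$ to $\{\phi=0\}$. Lemma \ref{lem_model} and a comparison with the step to the nearest zero show that an exact step has length $O(d)$. It is therefore very successful, and the new distance is $O(d^q)$ by \eqref{grad}. This distance is not zero, because Euler's identity shows that $\nabla(W+\xi\|\cdot\|^{q+1})$ does not vanish at $s\neq0$.

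After a fixed number of such steps, $\lambda_k=\lmin$. Call the current point $z_0$, and define $t_0$ by $r_0=|\phi(z_0)|$; the sign of $\phi(z_0)$ plays no role in (i). If $d$ refers to the preceding iterate, then $t_0=O(d^\nu)=o(d)$. So the balls $\mathcal B_k$ contain none of the earlier iterates, and the construction applies unchanged.
\end{remark}

\begin{remark}\label{rem_smooth}
With $t_{k+1}=t_k^\nu/(k+1)$, the ratio $r_{k+1}/t_k^q$ tends to zero and the series above converge in $C^{q+1}$. We still have $|\log t_k|\asymp\nu^k$. The three orders are thus also attained with $f\in C^{q+1}$.
\end{remark}

\section{When order $q$ is recovered}\label{sec_spec}
We now show that, with one level, the cancellation used above is the only obstruction to order $q$. Let $f$ be $C^{q+1}$ near $x^*\in\X$, and keep the notation of Lemma \ref{lem_geo}. Define
\[
F_*(s)=\frac{\nabla^{q+1}f(x^*)(s,\dots,s)}{(q+1)!},\qquad
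\sigma(\lambda)=\min_{v\in K,\ \|v\|=1}\|\Pi\nabla F_*(v)-\lambda v\|,
\]
with $\sigma=+\infty$ if $K=\{0\}$. The zeros of $\sigma$ are the Z-eigenvalues \cite{Qi} of the restriction of $\nabla^{q+1}f(x^*)/q!$ to $K$. The set $\{\sigma\leq\theta\}$ is the corresponding pseudospectrum.

Let $x\to x^*$ and $s\to0$, and put $v=s/\|s\|$. Taylor's theorem shows that the regularized Taylor model satisfies
\begin{equation}\label{expand}
\frac{\nabla M(s)}{\|s\|^q}=\frac{\nabla f(x+s)}{\|s\|^q}-\nabla F_*(v)+\lambda v+o(1).
\end{equation}
If $s$ is admissible, the first term on the right is bounded by \eqref{grad}. Its projection onto $K$ then tends to zero by Lemma \ref{lem_geo}. Admissible steps therefore satisfy
\begin{equation}\label{tangent}
\|\Pi(\nabla F_*(v)-\lambda v)\|\leq\theta+o(1).
\end{equation}

\begin{theorem}\label{th_spec}
Let Assumptions \ref{as_lip} and \ref{as_eb} hold, and let $f$ be $C^{q+1}$ near $x^*\in\X$, with $H_*\neq0$.
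\begin{itemize}
\item[(i)] Suppose that an infinite one-level run converges to $x^*$ and that $\liminf\sigma(\lambda_k)>\theta$ along its successful iterations. Then $\|\hat x_{j+1}-x^*\|\leq C\|\hat x_j-x^*\|^q$ for large $j$. If the steps are exact, $\liminf\sigma(\lambda_k)>0$ suffices.
\item[(ii)] Suppose that $\sigma(\lmin)<\theta$ and $\lambda_0=\lmin$. Then some one-level run, with admissible steps and only very successful iterations, converges to $x^*$ with order exactly $\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that $d(x_k)=o(\|s_k\|)$ along a subsequence of successful iterations. Then, by \eqref{grad},
\[
H_*s_k=\nabla f(x_{k+1})-\nabla f(x_k)+o(\|s_k\|)=o(\|s_k\|).
\]
Any limit point $(v,\lambda)$ of $(s_k/\|s_k\|,\lambda_k)$ has $v\in K$, and \eqref{tangent} gives $\sigma(\lambda)\leq\theta$. For exact steps it gives $\sigma(\lambda)=0$. This contradicts the hypothesis. So $\|s_k\|\leq Cd(x_k)$ at all late successful iterations, and $d(\hat x_{j+1})\leq Cd(\hat x_j)^q$ by \eqref{grad}. Summing the remaining steps, we obtain
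\[
\|\hat x_{j+1}-x^*\|\leq Cd(\hat x_{j+1})\leq C\|\hat x_j-x^*\|^q.
\]

(ii) Let $v$ attain the minimum defining $\sigma(\lmin)$. Since $H_*$ maps $K^\perp\neq\{0\}$ onto itself, there is $h\in K^\perp\setminus\{0\}$ with $\|H_*h-\nabla F_*(v)+\lmin v\|<\theta$. By Lemma \ref{lem_geo}, $\X$ contains a curve $\zeta(t)=x^*-tv+o(t)$. Given $B,t_0>0$, define $t_k$ and $r_k$ by $r_k=Bt_k^{(q+1)/2}$ and $r_{k+1}=t_k^q$. Put $x_k=\zeta(t_k)+r_kh$ and $s_k=x_{k+1}-x_k$. As $t_0\to0$, uniformly in $k$,
\begin{gather*}
s_k=t_k(v+o(1)),\qquad \nabla f(x_{k+1})=t_k^q(H_*h+o(1)),\\
f(x_k)-f(x^*)=\big(\tfrac12B^2h^TH_*h+o(1)\big)t_k^{q+1}.
\end{gather*}
By \eqref{expand}, the second condition in \eqref{adm} holds. Both $m(s_k)$ and $M(s_k)$ differ from $f(x^*)$ by at most $(C+o(1))t_k^{q+1}$, with $C$ independent of $B$. Choosing $B$ large and then $t_0$ small gives $M(s_k)<M(0)$ and $\rho_k\geq\eta_2$. Finally, $\|x_k-x^*\|\asymp t_k$ and $t_{k+1}\asymp t_k^\nu$.
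\end{proof}

For $q=2$, the cubic form $F_*$ is nonnegative on $K$ because $x^*$ is a local minimizer. Being odd, it vanishes there. If $K\neq\{0\}$, then $\sigma(\lambda)=\lambda\geq\lmin$, which explains why exact ARC steps escape the obstruction.

Part (i) also shows that the dependence of our one-level example on $\lmin$ cannot be avoided for $C^{q+1}$ objectives. If an exact run without rejected steps has order less than $q$, then $\lmin$ must be a Z-eigenvalue.

\section{Cost of the step computation}\label{sec_cost}
We now count the work hidden in \eqref{adm}. By \emph{inner ARC} we mean the one-level method of order $2$ with exact steps, applied to $M$ with the same constants $\eta_i$, $\gamma_i$ and $\lmin$. It starts from $s=0$ with weight $\lambda_k$, and stops at its first admissible iterate. For $q=2$ and the lower level model, this is the recursive call of the two-level method analysed in \cite{CGRV}. We write $N_k$ for the number of inner iterations spent at iteration $k$, and $0=s^{(0)},\dots,s^{(J)}$ for the distinct inner iterates.

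\subsection{Upper bounds}

\begin{theorem}\label{th_up}
Let Assumptions \ref{as_lip} and \ref{as_eb} hold, let $x_k\notin\X$ be close enough to $x^*\in\X$, and let the step be computed by inner ARC. Then
\[
N_k\leq\begin{cases}C\,d(x_k)^{-(q-2)/2}&\text{for the Taylor model with }q\geq3,\\ C\log(1/d(x_k))&\text{for the lower level model with }q=2.\end{cases}
\]
Consequently, a one-level run with $q\geq3$ that uses inner ARC and converges to $x^*$ reaches $\|\nabla f\|\leq\epsilon$ after $O(\epsilon^{-(q-2)/2})$ cubic subproblems. For a two-level run with $q=2$ and exact Taylor steps, the bound is $O(\log(1/\epsilon))$.
\end{theorem}

\begin{proof}
Let $d=d(x_k)$. The function $M$ is the sum of the regularization term, a polynomial of degree $q$ with bounded coefficients, and a function that is bounded below. The inner iterates and trial points thus lie in a fixed ball, on which $\nabla M$ and $\nabla^2M$ have uniform Lipschitz constants. The estimates of Section \ref{sec_method} apply to the inner run. In particular, $N_k\leq CJ$.

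Let $D_j=M(s^{(j-1)})-M(s^{(j)})$. For $1\leq j<J$, the point $s^{(j)}$ is not admissible. Together with \eqref{grad} and \eqref{dec} for the inner run, this gives
\begin{equation}\label{inner}
\theta\|s^{(j)}\|^q<\|\nabla M(s^{(j)})\|\leq CD_j^{2/3}.
\end{equation}
Assumption \ref{as_eb} and \eqref{test} give $\|\nabla M(0)\|\geq cd$, so $\|\nabla M(s^{(j)})\|\geq cd-C\|s^{(j)}\|$. With \eqref{inner}, this yields $\|\nabla M(s^{(j)})\|\geq cd^q$. Hence $cd^{3q/2}\leq D_j\leq C$.

For $D$ a power of two, let $I_D=\{1\leq j<J:D\leq D_j<2D\}$. If $i$ and $j$ are its smallest and largest elements, then
\begin{equation}\label{count}
(|I_D|-1)D\leq M(s^{(i)})-M(s^{(j)}).
\end{equation}

Let $q=2$. By the trapezoidal rule and \eqref{inner}, the right side of \eqref{count} is at most
\[
\tfrac12\big(\|\nabla M(s^{(i)})\|+\|\nabla M(s^{(j)})\|\big)\|s^{(i)}-s^{(j)}\|+C\|s^{(i)}-s^{(j)}\|^3\leq CD.
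\]
So $|I_D|\leq C$, and only $O(\log(1/d))$ values of $D$ occur.

Now consider the Taylor model with $q\geq3$. If $D$ is below a fixed threshold and $j\in I_D$, then Lemma \ref{lem_geo} applies at $x_k+s^{(j)}$. With \eqref{err} and \eqref{inner} it gives
\[
|M(s^{(j)})-f(x^*)|\leq C\|\nabla f(x_k+s^{(j)})\|^2+C\|s^{(j)}\|^{q+1}\leq CD^{2(q+1)/(3q)}.
\]
Above the threshold, the final bound is trivial. Thus $|I_D|\leq CD^{-(q-2)/(3q)}$ by \eqref{count}. Summing over $D\geq cd^{3q/2}$ gives $J\leq Cd^{-(q-2)/2}$.

For the totals, recall that a bounded number of iterations is spent at each $\hat x_j$. Before termination, $\Delta_j\asymp d(\hat x_j)^2\geq c\epsilon^2$. Since $\Delta_{j+2}\leq C\Delta_j^\nu$, the above bounds eventually grow geometrically over every two steps. Their sum is thus of the order of its last term.
\end{proof}

\subsection{Lower bounds}
We also consider a wider class of inner methods. A \emph{second-order descent solver} is any procedure that produces points $0=s^{(0)},\dots,s^{(J)}$, the last of which is admissible, such that
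\begin{equation}\label{solver}
M(s^{(j+1)})\leq M(0),\qquad T_2M\big(s^{(j)},s^{(j+1)}-s^{(j)}\big)\leq M(s^{(j)}),\qquad 0\leq j<J.
\end{equation}
Its cost satisfies $N_k\geq J$. The class contains monotone trust-region and cubic regularization methods with exact Hessians. Their radii or weights may be arbitrary, and their steps may be confined to arbitrary subspaces.

\begin{theorem}\label{th_low}
Let any parameters be given. In each case below there are functions satisfying Assumptions \ref{as_lip} and \ref{as_eb} that are polynomial near $0$, a global minimizer of $f$. The stated bound holds for every run started outside $\X$ and close enough to $0$.
\begin{itemize}
\item[(i)] For $q\geq3$, one level and inner ARC, $N_k\geq c\,d(x_k)^{-(q-2)/2}$.
\item[(ii)] For $q=2$ and inner ARC, with the lower level used whenever \eqref{test} holds, $N_k\geq c\log(1/d(x_k))$.
\item[(iii)] For even $q\geq4$, one level and any second-order descent solver, $N_k\geq c\,d(x_k)^{-(q-3)/(2q+2)}$.
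\end{itemize}
Bound (i) holds at every iteration. Bounds (ii) and (iii) hold at the first iteration, and at least once in any $k_0$ consecutive iterations, for a constant $k_0$.
\end{theorem}

\begin{proof}
By Remark \ref{rem_capture}, the iterate $x=x_k$ may be assumed as close to $0$ as we wish. We write $d=d(x)$ and $s=(s_a,s_y)$, and $o(1)$ refers to $x\to0$.

\emph{Case (i).} Let $\Lambda=\theta+1$. Lemma \ref{lem_ext}, applied to $\psi=y\sqrt{1+\Lambda ay^{q-1}}$, provides an objective on $\R^2$ with $f(a,y)=y^2+\Lambda ay^q$ near $0$. At $x=(a,y)$ we have $d=|y|$ and
\[
\partial_aM(s)=\Lambda(y+s_y)^q-\Lambda s_y^q+\lambda\|s\|^{q-1}s_a.
\]
For $\alpha\in(0,1)$, consider the box $S=\{|s_a|\leq\alpha d,\ |s_y|\leq3d\}$. If $s\in S$ is admissible, then $|y+s_y|\leq Cd^q$ by \eqref{grad}. Hence
\[
|\partial_aM(s)|\geq(\Lambda-C\alpha-o(1))d^q,\qquad \theta\|s\|^q\leq(\theta+C\alpha+o(1))d^q.
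\]
For a fixed small $\alpha$ this contradicts \eqref{adm}. So the inner run must leave $S$.

Let $s\in S$ and $s+\delta$ be consecutive distinct inner iterates. Lemma \ref{lem_cubic}, with $\bar H=\mathrm{diag}(0,2)$, $u=(0,y+s_y)$ and $r=4d$, gives $\|\delta\|\leq Cd$. From $M(s+\delta)\leq M(0)$ and \eqref{err} we get $f(x+s+\delta)\leq f(x)+Cd^{q+1}$, whence $|s_y+\delta_y|\leq3d$. The run can thus leave $S$ only in the direction of $a$. The first component of the optimality condition for $\delta$ yields
\[
\lmin\delta_a^2\leq\lmin\|\delta\|\,|\delta_a|\leq|\partial_aM(s)|+\|\nabla\partial_aM(s)\|\,\|\delta\|\leq Cd^q.
\]
At least $c\,d^{1-q/2}$ steps are therefore needed.

\emph{Cases (ii) and (iii): long steps recur.} For (ii), take $f(a,y,u)=y^2$ on $\R^3$ and $P(s_a,s_y)=(s_a,s_y,0)$. The test \eqref{test} then holds everywhere. Let $\Lambda=\lambda_0+\theta+1$, and let $f^H$ be smooth, compactly supported, and equal to $-\Lambda(a^3/3+ay^2)$ on the unit ball. For $\|s\|\leq1/2$ and $\lambda\leq\lambda_0$,
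\[
\partial_aM(s)=-\Lambda\|s\|^2+\lambda\|s\|s_a\leq-(\theta+1)\|s\|^2.
\]

For (iii), use Lemma \ref{lem_ext} to obtain an objective on $\R^2$ with
\[
f=\psi^2\ \text{ near }0,\qquad \psi(a,y)=\sqrt{\Lambda(1+a^{q-3}+ay^{q-2})}\;(y-a^2).
\]
At $x^*=0$, the space $K$ is the $a$-axis and $F_*=\Lambda(a^{q+1}+ay^q)$. Since $q$ is even, we can fix $\Lambda$ such that $\partial_aF_*\geq\lambda_0+\theta+1$ on the unit circle. Then \eqref{tangent} fails for all $\lambda\leq\lambda_0$.

In both cases, when $\lambda_k\leq\lambda_0$, a ball of fixed radius around $s=0$ contains no admissible step. Successful steps have length $o(1)$ by \eqref{dec}, so such an iteration is unsuccessful. A bounded number of consecutive successes would bring $\lambda_k$ down to $\lambda_0$ or less. Hence the first iteration is unsuccessful, and so is one of any $k_0$ consecutive iterations.

Let $\tau=\alpha d^{2/(q+1)}$, and let $s$ be admissible with $\|s\|\leq\tau$. In both examples \eqref{grad} bounds the full gradient, so $f(x+Qs)\leq C\tau^{2q}=o(d^2)$. Moreover $|m(s)|\leq(C\alpha^{q+1}+o(1))d^2$, while $m(0)=f(x)\asymp d^2$. For a fixed small $\alpha$, this step is successful. At every unsuccessful iteration, the inner run must therefore leave the ball of radius $\tau$.

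\emph{End of case (ii).} Apply Lemma \ref{lem_cubic} at $s=s^{(j)}$, with $\bar H=\mathrm{diag}(0,2)$, $u=(0,y+s_y)$ and $r=d+\|s\|$. Its hypotheses follow from \eqref{err}. We obtain $d+\|s^{(j+1)}\|\leq C(d+\|s^{(j)}\|)$. Thus $C^Jd\geq\alpha d^{2/3}$, and $J\geq c\log(1/d)$.

\emph{End of case (iii).} We claim that every step $\delta=s^{(j+1)}-s$, taken from a point $s=s^{(j)}$ with $\|s\|\leq\tau$, has length $\ell\leq C\sqrt d$. This gives $J\geq c\tau/\sqrt d$, which is the stated bound. If the claim were false, there would be a sequence of such steps with $x\to0$ and $\ell/\sqrt d\to\infty$.

We first check that $\ell\to0$. The steps are bounded, because the level sets $\{M\leq M(0)\}$ are uniformly bounded. In the limit, the second condition in \eqref{solver} forces $\delta_y=0$. The first then gives $\Lambda\delta_a^4+\frac{\lmin}{q+1}|\delta_a|^{q+1}\leq0$, so $\delta=0$.

Let $z=x+s$. The first condition in \eqref{solver} and \eqref{err} give
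\[
\psi(z)^2\leq Cd^2,\qquad \psi(z+\delta)^2\leq C(d^2+\ell^{q+1}).
\]
The second condition, with \eqref{err} and Young's inequality, gives
\[
\big(\psi(z)+\nabla\psi(z)^T\delta\big)^2\leq\psi(z)^2+C\big(|\psi(z)|\ell^2+\tau^q\ell+\tau^{q-1}\ell^2\big)\leq C(d^2+d\ell^2+\ell^{q+1}).
\]
Since $d=o(\ell^2)$ and $q+1>4$, the quantities $\psi(z)$, $\psi(z+\delta)$ and $\nabla\psi(z)^T\delta$ are all $o(\ell^2)$. The last of these estimates implies $\delta_y/\ell\to0$. Taylor's formula then gives
\[
\psi(z+\delta)-\psi(z)-\nabla\psi(z)^T\delta=\big(-\sqrt\Lambda+o(1)\big)\ell^2,
\]
a contradiction.
\end{proof}

Starting at a point with $\|\nabla f(x_0)\|=2\epsilon$ shows that the totals in Theorem \ref{th_up} are attained for every small $\epsilon$. Along any fixed infinite run of examples (i) and (ii), they are attained for a sequence of tolerances tending to zero. For $q\geq5$, the exponent $(q-2)/2$ exceeds the exponent $(q+1)/q$ of the global bound on outer iterations. Bound (i) relies on the inner weights being at least $\lmin$. Bound (iii) does not, since there it is the curvature of $\X$ that keeps the inner steps short.

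\section{Conclusions}\label{sec_concl}
Under a local error bound, no order $q\geq3$ guarantees quadratic convergence for the methods of \cite{Birgin,CGRV}, even with exact steps. The worst-case order is $2q/(q+1)$ with one level and its square root with two. For one level and $C^{q+1}$ objectives, the loss is governed by a tensor on the tangent space of the solution set. When the iterations of inner ARC are counted, the worst-case convergence is linear for the two-level cubic method and sublinear for AR$q$ with $q\geq3$.

Our cost bounds are specific to the relative criterion \eqref{adm}. We have not determined the cost of lower level models with $q\geq3$, or of recursions with more than two levels. Nor do we know whether the exponent in Theorem \ref{th_low}(iii) is the best possible.

\appendix
\section{Proofs of Lemmas \ref{lem_geo} and \ref{lem_cubic}}

\begin{proof}[Proof of Lemma \ref{lem_geo}]
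Let $\bar x$ be a point of $\X$ nearest to $x$, so that $\|\bar x-x^*\|\leq2\|x-x^*\|$. Since $\nabla f(\bar x)=0$ and the Hessian is locally Lipschitz continuous,
\[
\nabla f(x)=H_*(x-\bar x)+O\big(\|x-x^*\|\,d(x)\big).
\]
With Assumption \ref{as_eb} and $\Pi H_*=0$, this gives $\|\nabla f(x)\|\asymp d(x)$ and the bound on $\Pi\nabla f(x)$. In particular, $\|\nabla f\|\asymp\|(I-\Pi)\nabla f\|$ near $x^*$.

Locally, $\X$ is therefore the solution set of $(I-\Pi)\nabla f=0$. By the implicit function theorem it is a $C^1$ graph over $K$, tangent to $K$ at $x^*$. The function $f$ is constant on this connected manifold of critical points. Near $x^*$, its restriction to each affine space $x+K^\perp$ is uniformly strongly convex, and is minimized on that graph. Hence $f(x)-f(x^*)\asymp\|(I-\Pi)\nabla f(x)\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_cubic}]
The equation for $\delta$ can be written as
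\[
(\bar H+\mu\|\delta\|I)(u+\delta)=\mu\|\delta\|u+(\bar Hu-g)+(\bar H-H)\delta.
\]
Since $\bar H\succeq0$, the left side has norm at least $\mu\|\delta\|(\|\delta\|-r)$. Therefore
\[
\|\delta\|^2\leq(2+L/\lmin)\,r\|\delta\|+(L/\lmin)\,r^2,
\]
and the claim follows.
\end{proof}

\end{document}
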